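# Invariant Policies without Confounding Removal: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant policies ignore covariates whose relation to the hidden causes of the reward changes across environments. Saengkyongam, Thams, Peters and Pfister showed that the best invariant policy is worst-case optimal if suitable environments remove this confounding. We determine how far that assumption can be weakened. With $K$ actions and $L<K(K+1)/2$ environments, optimality for all rewards holds if and only if suitable mixtures of environments remove the confounding. For every $K$, this equivalence fails at $L=K(K+1)/2$. Once $L$ exceeds this threshold by a constant factor, the largest amount of confounding that can survive all mixtures has the exact order

$$\min\Big\{1,\sqrt{\log(2+L/K^2)/K}\Big\}$$

in total variation. For finite state spaces without invariant covariates, we also characterize how many environments are needed for optimality to persist under perturbations.

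## 1 Introduction

A policy that is deployed in many environments should not rely on associations that differ between them. Invariant policy learning (Saengkyongam et al., 2021, henceforth STPP) therefore discards the covariates whose dependence on hidden causes of the reward is unstable. These covariates may be highly predictive, so discarding them requires a justification.

STPP give a worst-case justification. The best invariant policy maximizes the smallest expected reward over all environments, provided that there are *confounding removing* environments. In such environments, the discarded covariates say nothing further about the hidden variables. This assumption does not involve the reward function or the number of actions. It is also strong, and we ask how much of it is needed.

One relaxation is free. A worst-case value does not change when mixtures of environments are added, so a mixture may take the place of a confounding removing environment. One might expect that nothing more is possible: if the discarded covariates are informative in every mixture, then using them should pay off for some reward. We show that the validity of this expectation depends on how the number $L$ of environments compares with the number $K$ of actions.

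We make three contributions. First, we give a necessary and sufficient condition for invariant policies to be worst-case optimal for all rewards. It is equivalent to confounding removal by mixtures when $L<K(K+1)/2$, and this bound is exact. Second, we bound the confounding that can remain above the threshold and construct examples that match the bound up to constants. It reaches order $K^{-1/2}$ as soon as $L$ exceeds the threshold by a constant factor, but reaches constant order only when $L$ is exponential in $K$. Third, we show that optimality without confounding removal occurs on open sets of models, and we characterize the number of environments that this requires.

Section 2 introduces the framework and a small example. Section 3 contains the characterization and the threshold, Section 4 the quantitative bounds, and Section 5 the stability result. All proofs are in the appendix.

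### 1.1 Related Work

Worst-case guarantees for invariant prediction go back to Rojas-Carulla et al. (2018). Confounding removing interventions appear in Christiansen et al. (2022) for regression, and related assumptions appear in STPP and Saengkyongam et al. (2024) for policies. The closest recent result is that of Kühne et al. (2026). Their Assumption A1, like our condition below, matches only the marginal distribution of the invariant covariates. They prove that it is sufficient for prediction and show by examples that their conditions cannot simply be dropped. We characterize when such a condition is necessary and measure by how much it can fail otherwise. Throughout, $L$ counts the environments in the worst-case objective. Bounds on the number of training environments (e.g., Rosenfeld et al., 2021) address a different question.

Our problem is also related to the comparison of experiments (Blackwell, 1953), including comparison with a fixed number of actions (Torgersen, 1970). Gensbittel et al. (2015) extend Blackwell's order to sets of experiments. When the number of actions is unrestricted, the necessity of confounding removal is a separation argument in this tradition. Our results concern the interaction between $K$ and $L$.

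The proof of necessity below the threshold uses the rank reduction argument of Barvinok (1995) and Pataki (1998). Random projections give approximate rank reduction to rank $k$ with a factor $\log L$ (So et al., 2008). For constraints of rank one, the sharp factor $\log(2+L/k^2)$ appears in Alon and Klartag (2017) and Jain (2026). We need this factor for arbitrary constraints of bounded Frobenius norm and prove it in Proposition 2. Unlike Jain's result, ours does not produce a positive semidefinite matrix.

### 1.2 Invariant Policy Learning

In the model of STPP, an environment $e\in\mathcal E$ generates observed covariates $X$ and hidden variables $U$ from a structural causal model. An action $A$ is drawn from a policy $\pi(\cdot\mid X)$, and a reward $R$ is generated from $(X,U,A)$ by a mechanism that does not depend on $e$. The *robust policy value* is

$$V^{\mathcal E}(\pi):=\inf_{e\in\mathcal E}\mathbb E^{\pi,e}[R].$$

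A set $S$ is *$d$-invariant* if $X^S$ $d$-separates $e$ from $R$ when the policy uses only $X^S$. Theorem 1(ii) of STPP states that the best policy based on a $d$-invariant set maximizes $V^{\mathcal E}$ over all policies, under three assumptions.

1. A $d$-invariant set exists.
2. Every hidden variable is a parent of $R$.
3. For each $e\in\mathcal E$, some $f\in\mathcal E$ satisfies $\mathbb P^f_X=\mathbb P^e_X$, and in the graph of $f$ all covariates outside the largest $d$-invariant set are $d$-separated from $U$.

We keep the first two assumptions and study the third.

## 2 A Framework for Confounding Removal

We work with the distributional consequences of the first two assumptions.

**Setting 1.** Let $\mathcal E$ be a finite non-empty set. For each $e\in\mathcal E$, let $\mathbb P^e$ be a distribution of $(X,U)$ on a product of standard Borel spaces, where $X=(X^S,X^{-S})$. The conditional distribution of $U$ given $X^S$ is a kernel $\kappa$ that does not depend on $e$. A *reward function with $K\ge2$ actions* is a bounded measurable function $r(x^S,u,a)$, $a\in\{1,\dots,K\}$. It specifies the mean of $R$ given $(X,U,A)$.

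Appendix A derives this setting from the model of STPP, with $S$ the largest $d$-invariant set. All our examples have $S=\varnothing$, finite state spaces with full support, and the graph $e\to X\leftarrow U\to R$ together with $X\to A\to R$.

Given $r$, define $Q(x^S,a):=\int r(x^S,u,a)\,\kappa(du\mid x^S)$. An *optimal invariant policy* $\pi^*$ chooses a maximizer of $Q(x^S,\cdot)$. Its robust value is

$$V^{\mathcal E}(\pi^*)=\min_{e\in\mathcal E}\mathbb E^e\big[\max_a Q(X^S,a)\big].$$

**Definition 1 (Neutral Families).** The family $\mathcal E$ is *$K$-neutral* if $V^{\mathcal E}(\pi)\le V^{\mathcal E}(\pi^*)$ for all reward functions with $K$ actions and all policies $\pi$.

Any replacement for the third assumption that does not refer to the reward must imply $K$-neutrality.

### 2.1 Residual Confounding

For $\lambda$ in the probability simplex $\Delta(\mathcal E)$, write $\mathbb P^\lambda:=\sum_e\lambda_e\mathbb P^e$ and

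$$\bar{\mathbb P}^\lambda(dx,du):=\mathbb P^\lambda_X(dx)\,\kappa(du\mid x^S).$$

The two distributions agree if and only if $X^{-S}$ and $U$ are independent given $X^S$ under $\mathbb P^\lambda$. Let $\Lambda_e$ be the set of all $\lambda\in\Delta(\mathcal E)$ with $\mathbb P^\lambda_{X^S}=\mathbb P^e_{X^S}$.

**Definition 2 (Residual Confounding).** The *residual confounding* of $\mathcal E$ is

$$\rho(\mathcal E):=\max_{e\in\mathcal E}\,\min_{\lambda\in\Lambda_e}\operatorname{TV}(\mathbb P^\lambda,\bar{\mathbb P}^\lambda)\in[0,1].$$

The third assumption of STPP implies $\rho(\mathcal E)=0$ (see Appendix A). The following example shows that even this weaker condition is not necessary.

**Example 1.** Let $U$ be uniform on $\mathbb Z_3$ and let $\mathcal E=\mathbb Z_3$. In environment $e$, an independent coin sets $X=U$ with probability $1/3$ and $X=e-U$ with probability $2/3$.

With three actions and reward $\mathbf 1\{a=u\}$, the policy $A=X$ earns $5/9$ in every environment. Invariant policies earn $1/3$. Thus $X$ is informative in every mixture, and $\rho(\mathcal E)\ge2/9$.

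With two actions, this information has no worst-case value for any reward. Let $g$ be the difference $r(\cdot,1)-r(\cdot,2)$, centered to have mean zero. In every environment $X$ is uniform, and

$$\mathbb E^e[g(U)\mid X=x]=\tfrac13g(x)+\tfrac23g(e-x).$$

In the plane of centered functions, the three functions $g(e-\cdot)$ form an equilateral triangle with center $0$ and circumradius $\|g\|$. Its inradius is $\|g\|/2$, so it contains $-g/2$. In the corresponding mixture, $\mathbb E^\lambda[g(U)\mid X]=0$, and no policy beats the better constant action. The family is therefore $2$-neutral.

## 3 When Confounding Removal Is Necessary

The mixture in Example 1 depends on the reward. In general, it has to hide $K-1$ functions of the hidden variables at a time.

**Proposition 1.** *Assume Setting 1.*

*(i) The family $\mathcal E$ is $K$-neutral if and only if, for all $e\in\mathcal E$ and all bounded measurable functions $g_1,\dots,g_{K-1}$ of $(X^S,U)$, there is $\lambda\in\Lambda_e$ such that*

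$$\mathbb E^\lambda[g_i\mid X]=\mathbb E^\lambda[g_i\mid X^S]\quad\mathbb P^\lambda\text{-a.s.},\qquad i=1,\dots,K-1.\tag{1}$$

*(ii) For any number of actions, any reward function with values in $[0,1]$ and any policy $\pi$, we have $V^{\mathcal E}(\pi)-V^{\mathcal E}(\pi^*)\le\rho(\mathcal E)$.*

*Proof.* See Appendix B.1. ∎

The next theorem says when the mixture in (1) can be chosen independently of the functions $g_i$.

**Theorem 1.** *Assume Setting 1 and let $K\ge2$.*

*(i) If $|\mathcal E|<K(K+1)/2$, then $\mathcal E$ is $K$-neutral if and only if $\rho(\mathcal E)=0$.*

*(ii) There is a family of $K(K+1)/2$ environments that is $K$-neutral but not $(K+1)$-neutral, and hence has $\rho(\mathcal E)>0$. All its environments have the same distribution of $X$.*

*Proof.* See Appendix B.2. ∎

Below the threshold, $\rho(\mathcal E)=0$ is therefore the weakest reward-free assumption under which the guarantee of STPP holds. For two actions, Example 1 has the smallest possible number of environments.

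## 4 How Much Confounding Can Remain

We now quantify the failure of necessity above the threshold. Define

$$\gamma(K,L):=\min\Big\{1,\sqrt{\log(2+L/K^2)/K}\Big\}.$$

Below, $C$ denotes an absolute constant whose value may change between occurrences.

**Theorem 2.** *Assume Setting 1 and let $K\ge2$.*

*(i) Every $K$-neutral family with at most $L$ environments satisfies $\rho(\mathcal E)\le C\gamma(K,L)$.*

*(ii) For every $\eta>0$ there is $c_\eta>0$, depending only on $\eta$, with the following property. If $L\ge(1+\eta)K(K+1)/2$, then there are a $K$-neutral family with at most $L$ environments, a $[0,1]$-valued reward function with at most $256K$ actions, and a policy $\pi$ such that*

$$\rho(\mathcal E)\ \ge\ V^{\mathcal E}(\pi)-V^{\mathcal E}(\pi^*)\ \ge\ c_\eta\,\gamma(K,L).$$

*Proof.* See Appendices B.4 and B.5. ∎

Together with Proposition 1(ii), the two theorems describe how optimality transfers between action spaces. Suppose that invariant policies are worst-case optimal for all problems with $K$ actions. If $L<K(K+1)/2$, they are optimal for any number of actions. Otherwise they lose at most $C\gamma(K,L)$ on $[0,1]$-valued rewards. In the range of part (ii), a loss of this order can already occur with $O(K)$ actions.

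The upper bound rests on a statement about matrices. We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and set

$$\ell_k:=\log(3+L/k^2),\qquad\omega_k:=\sqrt{\ell_k(k+\ell_k)}\,/\,k.$$

**Proposition 2.** *Let $N_1,\dots,N_L\in\mathbb R^{n\times n}$ satisfy $\|N_e\|_F\le1$, and let $k\ge1$. There is a subspace $W\subseteq\mathbb R^n$ of dimension at most $k$ such that every $N\in\operatorname{conv}\{\pm N_1,\dots,\pm N_L\}$ that vanishes on $W$ has $\operatorname{tr}N\le C\omega_k$.*

*Proof.* See Appendix B.3. ∎

By linear programming duality, there is then a matrix $Z$ of rank at most $k$ with $|\langle Z-I,N_e\rangle|\le C\omega_k$ for all $e$. The bound does not depend on $n$, which is why Theorem 2(i) holds for general state spaces.

## 5 Stability under Perturbations

Example 1 is highly symmetric, so one may wonder whether neutrality without confounding removal requires fine-tuning. It does not.

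Let $S=\varnothing$. Let $U$ take $m+1$ values with fixed positive probabilities, and let $X$ take $n+1$ values. We view a family as an $L$-tuple of kernels $\mathbb P^e(x\mid u)$ with positive entries. Let $\mu_K(m,n)$ be the largest dimension of a linear space of real $m\times n$ matrices whose non-zero elements all have rank at least $K$.

**Theorem 3.** *Let $2\le K\le\min\{m,n\}$. The set of $K$-neutral $L$-tuples has non-empty interior if and only if*

$$L\ge mn+1-\mu_K(m,n).\tag{2}$$

*If (2) holds and $L\le mn$, then there is a non-empty open set of $K$-neutral families with $\rho(\mathcal E)>0$.*

*Proof.* See Appendix B.6. ∎

The matrices of rank less than $K$ form an algebraic cone of dimension $(K-1)(m+n-K+1)$. A generic subspace of this codimension meets the cone only at zero, so (2) holds whenever $L>(K-1)(m+n-K+1)$. For two actions, $m+n$ environments thus suffice for stable optimality. In contrast, the proof shows that confounding removal has Lebesgue measure zero for all $L\le mn$.

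For $m=n=K$, the threshold is explicit. Write $K=2^{4a+b}q$ with $q$ odd and $0\le b\le3$. Adams et al. (1965) proved that $\mu_K(K,K)$ is the Radon–Hurwitz number $8a+2^b$. Stable optimality is therefore possible exactly when

$$L\ge K^2+1-8a-2^b.$$

For $K=2,\dots,8$, the thresholds are $3,9,13,25,35,49,57$. Related topological obstructions occur in phase retrieval (Wang and Xu, 2019).

## 6 Conclusion

We have determined how far the confounding removal assumption in invariant policy learning can be weakened without restricting the reward. Its mixture version is necessary below $K(K+1)/2$ environments and ceases to be necessary at that number. Beyond it, the confounding that can remain has order $\gamma(K,L)$.

Some questions remain open. In the window $L=(1+o(1))K^2/2$, we know exactly when residual confounding is possible, but not its order. Our results also concern exact optimality at the population level. When a family is not $K$-neutral, the advantage of a non-invariant policy with $K$ actions may be small, and we do not bound the sample size needed to realize it.

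## Appendix A: Connection to Structural Causal Models

Consider the model of STPP with finitely many environments, standard Borel spaces and bounded mean rewards, under their first two assumptions. Their Lemma 4 gives a $d$-invariant set $S$ that contains every $d$-invariant set and every observed parent of $R$. Its complement is closed under taking observed descendants. Hence the invariant policies are those that use only $X^S$, and the mean reward has the form in Setting 1.

Suppose that a path from $e$ to a hidden variable were open given $X^S$. It would not contain the childless node $R$, so appending the edge into $R$ would give an open path from $e$ to $R$. This contradicts $d$-invariance. Thus $X^S$ $d$-separates $e$ from $U$, and the Markov property gives the common kernel $\kappa$.

In a confounding removing environment $f$, no coordinate of $X^{-S}$ has a hidden parent or a hidden child. None has a child in $X^S$ either. Therefore $X^{-S}$ is a function of $X^S$ and of noise independent of $(X^S,U)$, so $\mathbb P^f=\bar{\mathbb P}^f$. The third assumption thus implies $\rho(\mathcal E)=0$.

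## Appendix B: Proofs

All functions of $(x,u)$ below are bounded and measurable. We write $M^\lambda:=\mathbb P^\lambda-\bar{\mathbb P}^\lambda$ and $M^\lambda(B):=\int B\,dM^\lambda$. The signed measure $M^\lambda$ is linear in $\lambda$. It vanishes on functions of $x$ alone and on functions of $(x^S,u)$ alone. Condition (1) is equivalent to $M^\lambda(g_ih)=0$ for all $i$ and all functions $h(x)$.

A function $B$ has *rank at most $k$* if $B(x,u)=\sum_{i=1}^kg_i(x^S,u)h_i(x)$.

We use Gordan's alternative: a linear subspace of $\mathbb R^d$ either contains a strictly positive vector or is orthogonal to some probability vector.

For each vertex of the polytope $\operatorname{conv}\{\mathbb P^e_{X^S}:e\in\mathcal E\}$, the environments with that marginal form an *extreme class* $\mathcal F$. If $e\in\mathcal F$, then $\Lambda_e=\Delta(\mathcal F)$. Every marginal is a convex combination of vertices. Hence, for every $e\in\mathcal E$, there are convex weights $\alpha_{\mathcal F}$ such that

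$$\sum_{\mathcal F}\alpha_{\mathcal F}\lambda_{\mathcal F}\in\Lambda_e\quad\text{for all choices of }\lambda_{\mathcal F}\in\Delta(\mathcal F).\tag{3}$$

By convexity of the total variation norm,

$$\rho(\mathcal E)=\max_{\mathcal F}\rho_{\mathcal F},\qquad\text{where }\rho_{\mathcal F}:=\min_{\lambda\in\Delta(\mathcal F)}\operatorname{TV}(\mathbb P^\lambda,\bar{\mathbb P}^\lambda).\tag{4}$$

### B.1 Proof of Proposition 1

For a policy $\pi$, let $r_\pi(x,u):=\sum_a\pi(a\mid x)r(x^S,u,a)$. For all $e\in\mathcal E$ and $\lambda\in\Lambda_e$,

$$V^{\mathcal E}(\pi)\le\int r_\pi\,d\mathbb P^\lambda\le\mathbb E^e\big[\max_aQ(X^S,a)\big]+M^\lambda(r_\pi).\tag{5}$$

If $r$ takes values in $[0,1]$, then $M^\lambda(r_\pi)\le\operatorname{TV}(\mathbb P^\lambda,\bar{\mathbb P}^\lambda)$. Minimizing over $\lambda$ and then over $e$ proves (ii). Statement (i) is part of the following lemma.

**Lemma 1.** *The following are equivalent.*

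*(a) The family $\mathcal E$ is $K$-neutral.*

*(b) There are no extreme class $\mathcal F$ and function $B$ of rank at most $K-1$ such that $M^e(B)>0$ for all $e\in\mathcal F$.*

*(c) The condition in Proposition 1(i) holds.*

*Proof.* **(a) implies (b).** Suppose that $\mathcal F$ and $B=\sum_{a<K}g_ah_a$ violate (b). Subtracting $\int g_a\,d\kappa$ from $g_a$ does not change $M^e(B)$, so we may assume $\int g_a\,d\kappa=0$. After scaling $B$, we may also assume $|h_a|\le K^{-2}$.

Bounded functions separate finite signed measures, so they induce every linear functional on the span of the marginals $\mathbb P^e_{X^S}$. Every vertex of a polytope is exposed. Hence there is a function $c(x^S)$ whose mean is zero in the environments of $\mathcal F$ and positive in all others.

Set $g_K:=0$ and $r(\cdot,a):=c+\varepsilon g_a$. Then $Q(\cdot,a)=c$ for all $a$, so $V^{\mathcal E}(\pi^*)=0$. Define a policy by $\pi(a\mid x):=1/K+h_a(x)$ for $a<K$, with the remaining mass on action $K$. Then

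$$\mathbb E^{\pi,e}[R]=\mathbb E^e[c]+\varepsilon M^e(B).$$

For small $\varepsilon>0$, this is positive in every environment, which contradicts (a).

**(b) implies (c).** Fix $g_1,\dots,g_{K-1}$ and an extreme class $\mathcal F$. As the $h_i$ vary, the vectors $(M^e(\sum_ig_ih_i))_{e\in\mathcal F}$ form a subspace with no strictly positive element. Gordan's alternative gives $\lambda_{\mathcal F}\in\Delta(\mathcal F)$ with $M^{\lambda_{\mathcal F}}(g_ih)=0$ for all $i$ and $h$. Combining these mixtures by (3) proves (c).

**(c) implies (a).** Apply (c) to $g_a:=r(\cdot,a)-r(\cdot,K)$. Since $r_\pi=r(\cdot,K)+\sum_{a<K}g_a\pi(a\mid\cdot)$, we obtain $M^\lambda(r_\pi)=0$. Now use (5) and minimize over $e$. ∎

### B.2 Proof of Theorem 1

**Part (i).** If $\rho(\mathcal E)=0$, then $\mathcal E$ is $K$-neutral by Proposition 1(ii), after rescaling the reward.

Suppose that $\rho(\mathcal E)>0$. By (4), some extreme class $\mathcal F$ has $M^\lambda\ne0$ for all $\lambda\in\Delta(\mathcal F)$. Integrals of products $gh$ determine a signed measure. Gordan's alternative therefore gives a function $B$ of finite rank with $M^e(B)>0$ for all $e\in\mathcal F$. Choose such a $B$ of minimal rank $k$ and write $B=g^\top h$, where $g$ and $h$ take values in $\mathbb R^k$.

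Assume that $k(k+1)/2>|\mathcal E|$. By counting dimensions, some non-zero symmetric matrix $T$ satisfies $M^e(g^\top Th)=0$ for all $e\in\mathcal F$. Let $\theta$ be a non-zero eigenvalue of $T$. The function $g^\top(I-T/\theta)h$ has rank at most $k-1$ and the same integrals as $B$ for $e\in\mathcal F$. This contradicts minimality.

Thus $k(k+1)/2\le|\mathcal E|<K(K+1)/2$, and so $k\le K-1$. By Lemma 1, $\mathcal E$ is not $K$-neutral.

**A class of examples.** Let $S=\varnothing$, let $U$ be uniform on a finite set, and let $X=(J,Y)\in\{1,\dots,m\}\times\{\pm1\}$. A *profile* is a tuple $f=(f_1,\dots,f_m)$ of mean-zero functions of $U$. Given a probability vector $w$ with $w_j>\|f_j\|_\infty$, the profile defines an environment by

$$\mathbb P(X=(j,y)\mid U=u)=\tfrac12\big(w_j+yf_j(u)\big).\tag{6}$$

In this environment, $\mathbb P(X=(j,y))=w_j/2$ and

$$M(gh)=\tfrac12\sum_{j,y}y\,h(j,y)\,\mathbb E[gf_j].$$

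By Lemma 1, a family with profiles $f^e$ is $K$-neutral if, for all $g_1,\dots,g_{K-1}$, some $f$ in the convex hull of the profiles satisfies

$$\mathbb E[g_if_j]=0\quad\text{for all }i,j.\tag{7}$$

Let $b_1,\dots,b_m$ be mean-zero functions of $U$ with values in $\{\pm1\}$, and set $\beta(f):=\sum_j\mathbb E[b_jf_j]$. Consider the reward function with $2m$ actions

$$r(u,(j,y)):=\tfrac12\big(1+yb_j(u)\big).\tag{8}$$

Every invariant policy earns $1/2$, while the policy $A=X$ earns $1/2+\beta(f)/2$.

**Part (ii).** Take $m=K$, $U\in\{\pm1\}^m$ and $b_j(u)=u_j$. A matrix $F\in\mathbb R^{m\times m}$ defines the profile $f_j(u):=(Fu)_j$. With $\hat g:=\mathbb E[g(U)U]$, we have

$$\mathbb E[gf_j]=(F\hat g)_j,\qquad\beta(f)=\operatorname{tr}F.\tag{9}$$

The symmetric matrices of trace one form an affine space of dimension $K(K+1)/2-1$. Choose a simplex in this space that contains the bounded set $\{vv^\top:\|v\|_2=1\}$. For each of its $K(K+1)/2$ vertices $F^e$, use the profile of $\varepsilon F^e$ and the weights $w_j=1/K$. This is allowed for small $\varepsilon>0$, and $X$ is uniform in every environment.

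Given $g_1,\dots,g_{K-1}$, choose a unit vector $v$ orthogonal to all $\hat g_i$. The profile of $\varepsilon vv^\top$ satisfies (7), so the family is $K$-neutral. The function $B((j,y),u):=yu_j$ has rank at most $K$ and satisfies $M^e(B)=\varepsilon$ for all $e$. By Lemma 1, the family is not $(K+1)$-neutral. ∎

### B.3 Proof of Proposition 2

Fix $L$ and write $\mathcal C:=\operatorname{conv}\{\pm N_1,\dots,\pm N_L\}$. Define

$$d_k(\mathcal C):=\inf_{\dim W\le k}\max\{\operatorname{tr}N:N\in\mathcal C,\ NW=0\}.$$

Let $\varphi(k)$ be the supremum of $d_k(\mathcal C)$ over all $n$ and all admissible $N_1,\dots,N_L$. The function $\varphi$ is non-negative and non-increasing. It suffices to prove $\varphi(k)\le C\omega_k$.

Step 1 is a known consequence of Maurey's sampling argument (see Bellec, 2019). Step 2 uses Gaussian decoupling (see Krahmer et al., 2014). Step 3 splits off leading singular directions, as Meyer et al. (2021) do for trace estimation. We then apply the definition of $\varphi$ to the remainder, which gives a recursion.

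**Step 1: A Gaussian width bound.** Let $v_1,\dots,v_L$ be Euclidean vectors of norm at most $b$. Let $T\subseteq\operatorname{conv}\{\pm v_e\}$ be a non-empty compact set of vectors of norm at most $a$. For a standard Gaussian vector $G$ and any integer $s\ge1$, we claim that

$$\mathbb E\max_{v\in T}\langle v,G\rangle\le\sqrt{2(sa^2+b^2)\log(3+6L/s)}.\tag{10}$$

For $v\in T$, let $v'$ be the average of $s$ independent random elements of $\{\pm v_e\}$ with mean $v$. Then $\mathbb Ev'=v$ and $\mathbb E\|v'\|^2\le a^2+b^2/s$. For $\theta>0$ and fixed $G$, it follows that

$$\theta\langle v,G\rangle-\tfrac{\theta^2}2(a^2+b^2/s)\le\max_{v'}\big(\theta\langle v',G\rangle-\tfrac{\theta^2}2\|v'\|^2\big).$$

The maximum is over all averages of $s$ elements of $\{\pm v_e\}$. There are at most $\binom{2L+s-1}{s}\le(3+6L/s)^s$ of them. The exponential of each term has mean one, so the expected maximum is at most $s\log(3+6L/s)$. Optimizing over $\theta$ gives (10).

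**Step 2: Trace estimation on small matrices.** Define

$$\|N\|_\diamond:=\max\{\|N\|_F,\sqrt k\,\|N\|_{\rm op}\},\qquad T_\tau:=\{N\in\mathcal C:\|N\|_\diamond\le\tau\}.$$

Let $\Xi$ be an $n\times k$ standard Gaussian matrix. We claim that, for all $\tau>0$,

$$\Psi(\tau):=\mathbb E\max_{N\in T_\tau}\big(k\operatorname{tr}N-\langle N,\Xi\Xi^\top\rangle\big)\le C\sqrt{(k+\ell_k)\big(\ell_k+\log(1+k\tau)\big)}.\tag{11}$$

Let $\Xi'$ be an independent copy of $\Xi$. The matrices $G:=(\Xi'+\Xi)/\sqrt2$ and $H:=(\Xi'-\Xi)/\sqrt2$ are independent and standard Gaussian, and $\Xi'\Xi'^\top-\Xi\Xi^\top=GH^\top+HG^\top$. Since $\mathbb E\,\Xi'\Xi'^\top=kI$, Jensen's inequality gives

$$\Psi(\tau)\le2\,\mathbb E\max_{N\in T_\tau}\langle NH,G\rangle.$$

Set $a:=\max_{N\in T_\tau}\|NH\|_F$ and $b:=\max_e\|N_eH\|_F$, and note that $a\le b$. Applying (10) conditionally on $H$ and using Jensen's inequality again yields

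$$\Psi(\tau)\le2\sqrt{2(s\,\mathbb Ea^2+\mathbb Eb^2)\log(3+6L/s)}.\tag{12}$$

If $N$ has singular values $\sigma_i$ and $0\le\theta\|N\|_{\rm op}^2\le1/4$, then

$$\mathbb E\exp(\theta\|NH\|_F^2)=\prod_i(1-2\theta\sigma_i^2)^{-k/2}\le\exp(2\theta k\|N\|_F^2).\tag{13}$$

Taking $\theta=1/4$ and bounding a maximum by a sum of exponentials gives

$$\mathbb Eb^2\le2k+4\log L\le6(k+\ell_k).$$

The $\|\cdot\|_\diamond$-unit ball of $\operatorname{span}\{N_e\}$ has a $1/2$-net with at most $5^L$ points. The maximum of $\|NH\|_F$ over the ball is at most twice its maximum over the net. Using (13) with $\theta=k/4$, we obtain

$$\mathbb Ea^2\le4\tau^2\cdot\tfrac4k\big(L\log5+k^2/2\big)\le26k\zeta,\qquad\text{where }\zeta:=\tau^2(1+L/k^2).$$

If $\zeta\le1$, choose $s=\lfloor1/\zeta\rfloor$. Otherwise choose $s=1$ and use $a\le b$. In both cases, $s\,\mathbb Ea^2\le26(k+\ell_k)$ and $L/s\le2L\zeta\le2k^2\tau^2\exp(2\ell_k)$. Substituting into (12) proves (11).

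For every $\Xi$, some $N\in\mathcal C=T_{\sqrt k}$ has $N\Xi=0$ and $\operatorname{tr}N\ge d_k(\mathcal C)$. Hence $k\,d_k(\mathcal C)\le\Psi(\sqrt k)$. By (11), $\varphi(k)$ is finite for every $k$, and $\varphi(k)\le C\omega_k$ for $k\le2$.

**Step 3: A recursion.** Fix $\tau>\varphi(k)/\sqrt k$ and set $\delta:=d_{3k}(\mathcal C)$. We may assume $n>k$, since otherwise $\delta=0$. For each fixed $\Xi$, the set

$$D:=\{N\in\mathcal C:\operatorname{tr}N\ge\delta,\ N\Xi=0\}$$

is non-empty, compact and convex. We claim that it meets $T_\tau$.

Suppose not. Separating $D$ from the $\|\cdot\|_\diamond$-ball of radius $\tau$ gives a matrix $B$ such that $\langle B,N\rangle\le\|N\|_\diamond$ for all $N$, and $\langle B,N\rangle>\tau$ for all $N\in D$. Let $B=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition in decreasing order. Testing against $k^{-1/2}\sum_{i\le k}u_iv_i^\top$ gives $\sum_{i\le k}\sigma_i\le\sqrt k$. Thus $B_1:=\sum_{i>k}\sigma_iu_iv_i^\top$ has operator norm at most $k^{-1/2}$.

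The matrices $\sqrt k\,B_1^\top N_e$ have Frobenius norm at most one, and $\sqrt k\,\tau>\varphi(k)$. By the definition of $\varphi$, there is a subspace $W'$ of dimension at most $k$ such that

$$N\in\mathcal C,\ NW'=0\quad\Longrightarrow\quad\langle B_1,N\rangle=\operatorname{tr}(B_1^\top N)\le\tau.$$

By the definition of $\delta$, some $N\in\mathcal C$ with $\operatorname{tr}N\ge\delta$ vanishes on $W'$, on $v_1,\dots,v_k$ and on the columns of $\Xi$. This matrix lies in $D$ and has $\langle B,N\rangle=\langle B_1,N\rangle\le\tau$, a contradiction.

The claim implies $k\delta\le\Psi(\tau)$. Using (11) and letting $\tau$ decrease to $\varphi(k)/\sqrt k$, we obtain

$$\varphi(3k)\le\frac Ck\sqrt{(k+\ell_k)\big(\ell_k+\log(1+\sqrt k\,\varphi(k))\big)}.\tag{14}$$

**Step 4: Solving the recursion.** Fix $k_0$ and let $\Phi:=\max_{k\le k_0}\varphi(k)/\omega_k$, which is finite. Since $\sqrt k\,\omega_k\le2\ell_k$ and $\ell_k\ge1$, inequality (14) gives

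$$\varphi(3k)\le C\omega_k\sqrt{2+\log(1+\Phi)}\qquad\text{for }k\le k_0.$$

For $3\le j\le k_0$, take $k=\lfloor j/3\rfloor\ge j/5$. Then $\varphi(j)\le\varphi(3k)$, $\ell_k\le5\ell_j$ and $\omega_k\le25\omega_j$. Together with the cases $j\le2$ from Step 2, this shows

$$\Phi\le C\sqrt{2+\log(1+\Phi)}.$$

Hence $\Phi$ is bounded by an absolute constant, independently of $k_0$ and $L$. ∎

### B.4 Proof of Theorem 2(i)

Fix an extreme class $\mathcal F$. For all $e\in\mathcal F$, the pair $(X^S,U)$ has one common distribution $\nu$ under both $\mathbb P^e$ and $\bar{\mathbb P}^e$.

Let $\mathcal B$ consist of all functions

$$B(x,u)=\sum_{i=1}^n\mathbf 1_{D_i}(x^S,u)\,h_i(x),$$

where $D_1,\dots,D_n$ is any finite measurable partition and $0\le h_i\le1$. The class $\mathcal B$ is convex and contains the indicators of finite unions of rectangles in $(x,u)$. Therefore $\sup_{B\in\mathcal B}M^\lambda(B)=\operatorname{TV}(\mathbb P^\lambda,\bar{\mathbb P}^\lambda)$. The minimax theorem, applied to the image of $\mathcal B$ in $\mathbb R^{\mathcal F}$, gives

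$$\rho_{\mathcal F}=\sup_{B\in\mathcal B}\min_{e\in\mathcal F}M^e(B).\tag{15}$$

Fix $B\in\mathcal B$, set $\nu_i:=\nu(D_i)$, and discard the cells with $\nu_i=0$. For $e\in\mathcal F$, define

$$(N_e)_{ji}:=\sqrt{\nu_j/\nu_i}\;M^e(\mathbf 1_{D_i}h_j).$$

Since $|M^e(\mathbf 1_{D_i}h_j)|\le\nu_i$, we have $\|N_e\|_F^2\le\sum_{i,j}\nu_i\nu_j=1$. Moreover, $\operatorname{tr}N_e=M^e(B)$.

Let $W$ be the subspace from Proposition 2 with $k=K-1$, padding the list with zero matrices if $|\mathcal F|<L$. For each vector $\xi$ in a basis of $W$, set $g_\xi:=\sum_i\xi_i\nu_i^{-1/2}\mathbf 1_{D_i}$. Proposition 1(i) gives $\lambda\in\Delta(\mathcal F)$ for which all these functions satisfy (1). The matrix $N_\lambda:=\sum_e\lambda_eN_e$ then satisfies

$$(N_\lambda\xi)_j=\sqrt{\nu_j}\,M^\lambda(g_\xi h_j)=0.$$

It therefore vanishes on $W$, and $\min_{e\in\mathcal F}M^e(B)\le\operatorname{tr}N_\lambda\le C\omega_{K-1}$. By (4) and (15),

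$$\rho(\mathcal E)\le\min\{1,C\omega_{K-1}\}\le C\gamma(K,L).$$

The last inequality uses $\omega_k\le\sqrt{2\ell_k/k}$ when $\ell_k\le k$, and the bound $1$ otherwise. ∎

### B.5 Proof of Theorem 2(ii)

We use the environments (6) and the reward (8). For a profile $f$, write $\|f\|:=\sum_j\|f_j\|_\infty$. The *gain* of a family is the amount by which the robust value of the policy $A=X$ exceeds $1/2$. By Proposition 1(ii), it suffices to bound the gain from below.

**Lemma 2.** *Let $0<\delta\le1$, and let $\mathcal P$ be the convex hull of at most $L$ profiles of norm at most one. Suppose that, for all $g_1,\dots,g_{K-1}$, some $f\in\mathcal P$ satisfies (7) and $\beta(f)=\delta$. Then there is a $K$-neutral family with at most $L$ environments and gain $\delta/8$.*

*Proof.* Let $f^0:=(b_1,0,\dots,0)$, so that $\beta(f^0)=\|f^0\|=1$. Apply the affine map

$$f\mapsto\tfrac14\big(f+(\delta-\beta(f))f^0\big)$$

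to each generating profile. Since $|\beta(f)|\le1$, each image has norm at most $3/4$, so suitable weights $w$ exist in (6). Each image has $\beta=\delta/4$, which gives the gain. A profile with $\beta(f)=\delta$ is mapped to $f/4$, so (7) remains solvable. ∎

We give two constructions. For a matrix $F$, write $|F|_1:=\sum_{i,j}|F_{ij}|$.

**Construction 1: Close to the threshold.** Choose an integer $q\ge1$ with $(1+1/q)^3<1+\eta$. Set

$$m:=K+\lfloor K/q\rfloor,\qquad t:=m-K+1\ge K/q,\qquad p:=m(m+1)/2.$$

We use $U\in\{\pm1\}^m$ and the linear profiles in (9). The profile of $F$ has norm $|F|_1$.

Let $E_{ij}$ denote the matrix units. Split the $p$ matrices $(E_{ij}+E_{ji})/2$, $i\le j$, into $\lceil p/q\rceil$ groups of size at most $q$. For each group, add the negative of its average. Let $\mathcal P$ be the convex hull of the resulting matrices, each of which has $|F|_1\le1$. Their number is

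$$p+\lceil p/q\rceil\le(1+1/q)^3K(K+1)/2+1.$$

This is at most $L$ once $K\ge K_\eta$, for a constant $K_\eta$.

The polytope $\mathcal P$ contains zero. In a group of size $s$, the negative of one member equals $s$ times the added matrix plus the other $s-1$ members. Therefore $\mathcal P$ contains each basis matrix multiplied by $\pm1/(2q)$, and hence every symmetric $F$ with $|F|_1\le1/(2q)$.

Given $g_1,\dots,g_{K-1}$, let $P$ be an orthogonal projection of rank $t$ that annihilates all $\hat g_i$. We have $|P|_1\le m\|P\|_F=m\sqrt t$. Hence $F:=P/(2qm\sqrt t)$ lies in $\mathcal P$, satisfies (7), and has trace

$$\delta:=\frac{\sqrt t}{2qm}\ge\frac1{4q^{3/2}\sqrt K}.$$

Lemma 2 gives a gain of at least $c_\eta K^{-1/2}$. For the finitely many $K<K_\eta$, the family of Theorem 1(ii) has positive gain, so the same bound holds after decreasing $c_\eta$. At most $4K$ actions are used. This proves the claim whenever $L/K^2$ is bounded by an absolute constant.

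**Construction 2: Many environments.** Set $n:=128K$ and let $t\in\{1,\dots,n\}$. We need two facts of a standard type (see Alon et al., 1985, and Litvak et al., 2005), which we derive in the required form.

*Fact 1. There is $B\in\{\pm1\}^{n\times n}$ with $|B-Z|_1\ge n^2/4$ for every $Z$ of rank at most $K$.*

Warren (1968) shows that $a$ real polynomials of degree at most $d$ in $b\le a$ variables have at most $(4\mathrm e\,da/b)^b$ sign patterns without zeros, where $\mathrm e=\exp(1)$. The $n^2$ entries of $Z$ are quadratic polynomials in $2nK=n^2/64$ variables. They therefore have at most $(512\,\mathrm e)^{n^2/64}<\exp(n^2/8)$ such patterns.

By Hoeffding's inequality, a uniformly random sign matrix differs from a given pattern in fewer than $n^2/4$ entries with probability at most $\exp(-n^2/8)$. Thus some $B$ differs from all these patterns in at least $n^2/4$ entries. Each differing entry contributes at least one to $|B-Z|_1$. Matrices $Z$ with zero entries are covered by perturbing their factors.

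*Fact 2. There is $\mathcal V\subseteq\{\pm1\}^n$ with $|\mathcal V|\le Cn\,22^t$ whose convex hull contains $[-\varepsilon,\varepsilon]^n$, where $\varepsilon:=\sqrt{t/(8n)}$.*

Let $v$ be uniform on $\{\pm1\}^n$ and fix $z\in\mathbb R^n$. Split the coordinates into $t$ blocks $I$ of size at most $2n/t$. We have $\mathbb E\langle v_I,z_I\rangle^4\le3\|z_I\|_2^4$. The Paley–Zygmund inequality and symmetry show that, with probability at least $3/32$,

$$\langle v_I,z_I\rangle\ge\tfrac12\|z_I\|_2\ge\varepsilon\|z_I\|_1.$$

By independence of the blocks, the halfspace $\{v:\langle v,z\rangle\ge\varepsilon\|z\|_1\}$ has probability at least $\alpha:=(3/32)^t$.

For a class of VC dimension $d$ and $\alpha\le1/2$, some set of at most $C(d/\alpha)\log(1/\alpha)$ points meets every member of probability at least $\alpha$ (Blumer et al., 1989). Halfspaces have VC dimension at most $n+1$. We obtain $\mathcal V$ of the stated size with $\max_{v\in\mathcal V}\langle v,z\rangle\ge\varepsilon\|z\|_1$ for all $z$. This is the claimed inclusion.

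We now define the family. Let $U=(i,s)$ be uniform on $\{1,\dots,n\}\times\{\pm1\}$ and let $m=n$. For $v\in\mathbb R^n$, define the mean-zero function $\tilde v(i,s):=sv_i$. Then

$$\mathbb E[g\tilde v]=\langle\hat g,v\rangle/n,\qquad\text{where }\hat g_i:=\tfrac12\big(g(i,1)-g(i,-1)\big).$$

Let $b_j:=\tilde B_j$, where $B_j$ is the $j$th column of $B$. For each $j$ and each $v\in\mathcal V$, take the profile whose $j$th component is $\tilde v$ and whose other components vanish. There are at most $C_1K^2\,22^t$ such profiles, for an absolute constant $C_1$, and each has norm one. Let $\mathcal P$ be their convex hull.

Given $g_1,\dots,g_{K-1}$, let $W$ be the span of the corresponding vectors $\hat g$. By Fact 1, some column $B_j$ has $\ell_1$-distance at least $n/4$ from $W$. By duality and scaling, there is $z\in[-1,1]^n$ orthogonal to $W$ with $\langle z,B_j\rangle=n/4$. By Fact 2, the profile with $j$th component $\varepsilon\tilde z$ and all other components zero lies in $\mathcal P$. It satisfies (7) and has $\beta=\varepsilon/4$. Lemma 2 gives the gain $\varepsilon/32$, using $2n=256K$ actions.

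If $L\ge22C_1K^2$, choose

$$t:=\min\big\{n,\lfloor\log_{22}(L/(C_1K^2))\rfloor\big\}.$$

The family then has at most $L$ environments, and $\varepsilon\ge\gamma(K,L)/C$. Smaller values of $L$ are covered by Construction 1. ∎

### B.6 Proof of Theorem 3

Here $M^e$ is an $(m+1)\times(n+1)$ matrix with zero row and column sums. Using orthonormal bases of the two spaces of zero-sum vectors, we identify it with a matrix $N_e\in\mathbb R^{m\times n}$. By Lemma 1, the family is $K$-neutral if and only if no $B\in\mathbb R^{m\times n}$ of rank less than $K$ has $\langle B,N_e\rangle>0$ for all $e$.

The map from kernels to $\mathbb R^{m\times n}$ is affine. Every sufficiently small $M$ arises from the positive kernel $1/(n+1)+M(u,x)/\mathbb P(U=u)$. Hence the map is open and its image contains a neighborhood of zero.

**Necessity.** Consider a tuple in the interior of the $K$-neutral set. No non-zero $B$ of rank less than $K$ has $\langle B,N_e\rangle\ge0$ for all $e$. Otherwise the matrices $N_e+\varepsilon B$ would give arbitrarily close tuples that are not $K$-neutral.

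The subspace $\{B:\langle B,N_1\rangle=\dots=\langle B,N_L\rangle\}$ has dimension at least $mn-L+1$. For each of its elements, either $B$ or $-B$ has non-negative inner product with all $N_e$. All its non-zero elements therefore have rank at least $K$, which proves (2).

**Sufficiency.** Let $\mathcal L$ be a space attaining $\mu_K(m,n)$. Choose a small simplex that spans $\mathcal L^\perp$ and has zero in its relative interior. Use its $mn+1-\mu_K(m,n)$ vertices as the matrices $N_e$, with repetitions if $L$ is larger.

If $\langle B,N_e\rangle\ge0$ for all $e$, then all these inner products vanish, so $B\in\mathcal L$. By compactness,

$$\max_{\|B\|_F=1,\ \operatorname{rank}B<K}\ \min_e\,\langle B,N_e\rangle<0.$$

This inequality persists under small perturbations, so the tuple lies in the interior of the $K$-neutral set.

Finally, let $L\le mn$. The matrices $N_e$ are linearly independent on an open set of tuples of full Lebesgue measure. On this set no mixture of them vanishes, so $\rho(\mathcal E)>0$. Intersecting it with the interior found above completes the proof. ∎
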